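# Crosstalk sets a duration–capacity law for Hebbian sequences of Gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many sequences can a Hebbian circuit hold, and for how long can it replay one? We answer both questions for the fully connected, noise-free rate network of Farrell and Pehlevan. We assume Gaussian patterns, an odd sigmoid above threshold, and a localized, forward-drifting kernel whose uniform mode dominates. With $N$ neurons, the load $\alpha$ (patterns per neuron) tends to zero but is at least $N^{-1/6}\log N$. We prove that replay that is stable in mean-field theory fades on the time scale $1/\alpha$, along a forgetting curve given by an explicit kinetic equation. The kernel affects this fading only through its total weight and its tempo. For periodic sequences of duration $D$, this gives a sharp capacity of a constant times $N/D^2$ sequences. For open sequences we obtain the same order. When sequences are periodic, or much longer than the fading time, the limiting autocorrelation relaxes to the Sompolinsky–Crisanti–Sommers profile of a random network.

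Hebbian learning | sequences | storage capacity | kinetic limit

> **Significance.** Hebbian sequence memory is usually analyzed either without interference between patterns or over a fixed time interval. Neither approach says whether a long sequence reaches its end. For Gaussian patterns at small load, we follow the full network until interference takes over. The cost of a memory turns out to be the square of its duration, which links the tempo of a learning rule to its capacity.

Temporally asymmetric Hebbian learning is a classical account of how circuits store sequences [2–4]. Farrell and Pehlevan [1] extended it to general plasticity kernels and found how the kernel and the tutor signal set the tempo of recall. In their mean-field theory, a strong enough kernel supports a pulse of activity that travels indefinitely. They suggest treating interference from other memories as white noise, which a stronger kernel can withstand.

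A theory of timed behavior must also say how long a finite circuit can keep time, and how many behaviors it can hold. This requires control of the network over times that diverge with its size.

We obtain that control for Gaussian patterns at small load, and find that interference accumulates. The gain that keeps the pulse alive keeps the crosstalk alive too. As crosstalk grows, saturation lowers the common gain and the pulse fades. We derive the limiting equation for this process from the network dynamics, determine its long-time behavior, and deduce the capacity.

## Results

**Sequence Model Definition.** The network stores $S$ sequences of $P$ patterns. The $M=SP$ patterns are the columns of an $N\times M$ matrix $\Xi$ with independent standard Gaussian entries. The load is $\alpha=M/N$. In units of the neuronal time constant,

$$\dot r=-r+\phi(Wr),\qquad W=\tfrac1N\,\Xi A\Xi^\top,\qquad r(0)=\Xi e_0, \tag{1}$$

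where $e_0$ selects the first pattern of the first sequence.

The matrix $A$ has $S$ identical diagonal blocks, built from the coefficients $a_k$ that the Hebbian kernel and a regular tutor produce [1]. For *open* sequences the block is $(a_{\mu-\nu})_{0\le\mu,\nu<P}$. For *periodic* sequences its entries are $\sum_l a_{\mu-\nu+lP}$. We assume that the total weight $\sum_k a_k$ is positive and absorb it into $\phi$, so that $\sum_k a_k=1$.

The coefficients and $\phi$ do not depend on $N$, and satisfy the following throughout.

- **Localization:** $|a_k|\le Ce^{-c|k|}$.
- **Forward drift:** $v:=\sum_k ka_k>0$.
- **Dominant uniform mode:** $\sum_k a_k(1-\cos k\theta)\ge c\theta^2$ for $|\theta|\le\pi$. In particular, $\beta:=\sum_k k^2a_k>0$.
- **Sigmoid above threshold:** $\phi$ is odd and bounded, with bounded derivatives of all orders. Its derivative is positive and strictly decreasing on $(0,\infty)$, and $\phi'(0)>1$.

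Coefficients may be negative. The tempo found in [1] is $1/v$, so one replay has duration $D=P/v$.

**Recall Fidelity.** The overlaps are $q=\Xi^\top r/N$. Let $G(x)=\mathbb E\,\phi'(\sqrt x\,\gamma)$, with $\gamma$ standard normal. The mean-field replay of [1] solves

$$\dot{\bar q}=-\bar q+G(|A\bar q|^2)A\bar q,\qquad \bar q(0)=e_0. \tag{2}$$

For $\vartheta\in(0,1)$, define the fidelity and the lifetime by

$$\mathcal F(t)=\frac{\langle q(t),\bar q(t)\rangle^2}{|q(t)|^2|\bar q(t)|^2},\qquad t_\vartheta=\inf\{t:\mathcal F(t)\le\vartheta\}.$$

**Related Works.** Nonrigorous calculations give extensive sequence capacity for binary patterns with synchronous updates [5] and for sparsely connected rate networks [6]. Neither setting is covered by Eq. 1.

The closest ideas concern feedback of crosstalk. Aguilera and De Martino [7] find, for binary patterns, that retrieval fails at every positive load when the spectral radius of the response exceeds one. Our model sits at the marginal point. Marschall, Clark and Litwin-Kumar [8] use mean-field methods to study interference and chaotic fluctuations among many low-rank tasks. Static Gaussian patterns are known to be fragile under load [9], and transient retrieval of static patterns is studied in [10]. To our knowledge, the kinetic equation and capacity law below have not been obtained before.

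The classical rigorous mean-field limits hold on fixed time intervals [11, 12]. Our proof uses Gaussian conditioning [13], which has nonasymptotic versions for discrete iterations [14]. It also uses a smoothing estimate in the spirit of Kato [15], and the comparison of slopes at equal heights introduced in [16].

**Kinetic Theory.** Let $\Delta$ be the unique solution of $G(\Delta)=1$. For standard normals $\gamma,\gamma'$ with correlation $u$, set

$$F(u)=\Delta^{-1}\,\mathbb E\,\phi(\sqrt\Delta\,\gamma)\phi(\sqrt\Delta\,\gamma')=\sum_{n\text{ odd}}F_nu^n,\qquad \kappa=2\int_0^1F(u)\,du .$$

The Hermite expansion gives $F_n\ge0$ and $F_1=G(\Delta)^2=1$. The function $F$ is smooth on $[-1,1]$ and is not linear, so $\kappa>1$.

We take $N\to\infty$ with

$$N^{-1/6}\log N\le\alpha\to0,\qquad SD^2/N\to\Lambda\in(0,\infty]. \tag{3}$$

The slow time is $\tau=\alpha t/v$, and $\ell=\sqrt{\beta v/\alpha}$ is the width scale of the pulse. Put $\omega\equiv1$ for periodic sequences and $\omega(\tau)=1-\tau/\Lambda$ for open ones. With $H_\tau(x)=(4\pi\tau)^{-1/2}e^{-x^2/4\tau}$, the *kinetic equation* is

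$$w(\tau,\cdot)=H_\tau+\int_0^\tau\omega(\tau-s)\,H_{\tau-s}*\mathcal N[w(s,\cdot)]\,ds,\qquad \mathcal N[w](x)=w(0)F\!\Big(\frac{w(x)}{w(0)}\Big). \tag{4}$$

For open sequences we restrict to $\tau<\Lambda$. The forgetting curve and the correlation profile are

$$f(\tau)=\frac{H_\tau(0)}{w(\tau,0)},\quad f(0)=1,\qquad u(\tau,x)=\frac{w(\tau,x)}{w(\tau,0)}.$$

Let $1_I$ project onto the patterns of the cued sequence within distance $\alpha^{-2}$ of the cue. If $\Lambda<\infty$, this is the whole cued sequence for large $N$.

**Theorem 1 (Kinetic limit).** *Assume Eq. 3, and let $\alpha T/v\to\tau_0\in(0,\infty)$. Suppose $T\le D$ in the periodic case and $\tau_0<\Lambda$ in the open case. For large $N$, with probability at least $1-1/N$, uniformly in $0\le t\le T$,*

$$|q(t)|=|\bar q(t)|+o(1),\qquad \big|1_Iq(t)-\sqrt{f(\tau)}\,\bar q(t)\big|=o(1),\qquad \mathcal F(t)=f(\tau)+o(1).$$

*Moreover, uniformly for $\tau$ bounded away from zero, $x$ bounded and $t'=t+\ell x/v\le T$,*

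$$\tfrac1N\langle Wr(t),Wr(t')\rangle=\Delta\,u(\tau,x)+o(1).$$

Thus the pulse keeps its mean-field shape and tempo while it loses amplitude. In Eq. 4, the first term is the pulse and the second is accumulated crosstalk. The factor $\omega$ accounts for crosstalk that has run off the end of an open sequence.

**The Forgetting Curve.** The next result describes the limit.

**Theorem 2 (Forgetting rate and final state).** *On each bounded interval, Eq. 4 has a unique solution with $|w(\tau,x)|\le w(\tau,0)=O(\tau^{-1/2})$. The curve $f$ is continuous, and*

$$e^{-F(1)\tau}\le f(\tau)\le e^{-\omega(\tau)\tau}. \tag{5}$$

*If $\omega\equiv1$, then*

$$\kappa\le-\frac{f'(\tau)}{f(\tau)}\le\kappa+\frac1{2\tau}, \tag{6}$$

*and as $\tau\to\infty$, $u(\tau,\cdot)$ converges uniformly to the even solution of*

$$\kappa u_*-u_*''=F(u_*),\qquad u_*(0)=1,\qquad u_*(\pm\infty)=0. \tag{7}$$

After rescaling $x$, Eq. 7 is the equation of Sompolinsky, Crisanti and Sommers [17] for a network with independent couplings of variance $1/(\kappa N)$. Here its decaying solution is selected by the dynamics.

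**Lifetime and Capacity.** Let $\Lambda_\vartheta$ solve $f(\Lambda_\vartheta)=\vartheta$ for $\omega\equiv1$. It is unique by Eq. 6, and depends only on $\vartheta$ and the rescaled $\phi$.

**Corollary 1 (Duration–capacity law).** *Assume Eq. 3. For large $N$, each of the following holds with probability at least $1-1/N$.*

1. *For periodic sequences with $\Lambda<\Lambda_\vartheta$, the whole sequence is recalled: $t_\vartheta>D$.*
2. *For periodic sequences with $\Lambda>\Lambda_\vartheta$, and for open sequences with $\Lambda=\infty$,*
$$t_\vartheta=(1+o(1))\,\Lambda_\vartheta\,\frac{N}{SD}<D.$$
3. *For open sequences with $\Lambda<\log(1/\vartheta)/F(1)$, we have $t_\vartheta>\eta D$ for any fixed $\eta<1$. If instead $\Lambda>4\log(1/\vartheta)$, then $t_\vartheta<D/2$.*

*Proof.* The time $D$ corresponds to $\tau=SD^2/N$. Apply Theorem 1, with Eq. 6 for the first two claims and Eq. 5 for the third. ∎

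For periodic sequences with $1\ll D\ll N^{1/6}/\log N$, the threshold is therefore

$$S_c=(1+o(1))\,\Lambda_\vartheta\,N/D^2 .$$

Corollary 1 also covers a single sequence with $N^{5/6}\log N\le P=o(N)$. Only about $\Lambda_\vartheta v^2N/P$ of its patterns are replayed before the fidelity reaches $\vartheta$. The condition $P/N\to0$, noted as necessary in [1], is thus insufficient for mean-field theory to describe a full replay.

**Corollary 2 (Fixed small load).** *For $\vartheta,\eta\in(0,1)$ there is $\alpha_0>0$ with the following property. If $\alpha\to\alpha_1\in(0,\alpha_0)$ and $P\to\infty$, then with probability tending to one, $t_\vartheta$ is within a factor $1\pm\eta$ of $\Lambda_\vartheta v/\alpha_1$. This holds for both kinds of sequence.*

*Proof.* Otherwise there are limiting loads tending to zero, the $j$th of which has failure probability at least some $c_j>0$ along a subsequence. Choose $N_j$ on that subsequence so large that $c_j>1/N_j$ and Eq. 3 holds with $\Lambda=\infty$. This contradicts Corollary 1. ∎

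**Error Functions and Exponential Kernels.** For the error-function nonlinearity of [1], the Gaussian arcsine identity gives, with $b=1-\phi'(0)^{-2}$,

$$F(u)=\frac{\arcsin(bu)}b,\qquad \kappa=\frac{2}{b^2}\Big(b\arcsin b+\sqrt{1-b^2}-1\Big)\in(1,\pi-2).$$

At every synaptic strength above threshold, it follows that

$$\tfrac2\pi\log(1/\vartheta)\le\Lambda_\vartheta\le\log(1/\vartheta).$$

The dominant-mode assumption holds if $a_k+a_{-k}\ge0$ for all $k\ge1$, strictly for $k=1$. This includes double-sided exponential kernels of positive total weight whose potentiation lobe is at least as high and as wide as the depression lobe. For these, $D$ is proportional to the tutor interval [1]. At fixed total weight, a tutor twice as slow divides $S_c$ by four.

## Discussion

**Findings Relevant to Neuroscience.** In the regime studied, tempo and capacity are tied together. When recall of periodic sequences fails, the lifetime multiplied by the total stored duration $SD$ is asymptotically $\Lambda_\vartheta N$. Temporal compression of replay therefore increases capacity quadratically. Stronger synapses help little: for the error function they change $\Lambda_\vartheta$ by at most a factor $\pi/2$. Failure also has a recognizable form, since the sequence fades at its original tempo while the input variance stays constant.

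**Limitations and Future Work.** The proof uses Gaussian patterns, full connectivity and a linear learning rule. The lower bound on $\alpha$ comes from our method. Extrapolating the law to $S=1$ suggests a maximal duration of order $\sqrt N$, which we have not proved. For open sequences we do not identify a sharp capacity constant or follow the pulse through the last pattern. Eq. 7 is reached by taking $N\to\infty$ and then $\tau\to\infty$, and we make no claim about Lyapunov exponents.

**Summary.** For Gaussian patterns at small load, one kinetic equation describes how Hebbian replay fades, what replaces it, and how many sequences can be recalled.

## References

1. M. Farrell, C. Pehlevan, Recall tempo of Hebbian sequences depends on the interplay of Hebbian kernel with tutor signal timing. *PNAS* **121**, e2309876121 (2024).
2. S. Amari, *IEEE Trans. Comput.* **C-21**, 1197 (1972).
3. H. Sompolinsky, I. Kanter, *Phys. Rev. Lett.* **57**, 2861 (1986).
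4. D. Kleinfeld, *PNAS* **83**, 9469 (1986).
5. A. Düring, A. C. C. Coolen, D. Sherrington, *J. Phys. A* **31**, 8607 (1998).
6. M. Gillett, U. Pereira, N. Brunel, *PNAS* **117**, 29948 (2020).
7. M. Aguilera, D. De Martino, arXiv:2609.07341 (2026).
8. O. Marschall, D. G. Clark, A. Litwin-Kumar, *eLife* **15**, RP111734 (2026).
9. A. Barra, G. Genovese, P. Sollich, D. Tantari, *Phys. Rev. E* **97**, 022310 (2018).
10. D. G. Clark, arXiv:2506.05303 (2025).
11. G. Ben Arous, A. Guionnet, *Probab. Theory Relat. Fields* **102**, 455 (1995).
12. M. Celentano, C. Cheng, A. Montanari, arXiv:2112.07572 (2021).
13. E. Bolthausen, *Commun. Math. Phys.* **325**, 333 (2014).
14. G. Li, Y. Wei, arXiv:2208.03313 (2022).
15. T. Kato, *Math. Ann.* **162**, 258 (1966).
16. A. Kolmogorov, I. Petrovskii, N. Piskunov, *Bull. Moscow Univ. Math. Mech.* **1**, 1 (1937).
17. H. Sompolinsky, A. Crisanti, H. J. Sommers, *Phys. Rev. Lett.* **61**, 259 (1988).
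18. F. Spitzer, *Principles of Random Walk* (Springer, 1976).
19. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

# Supporting Information

Appendix 1 proves Theorem 2. Appendices 2 and 3 collect deterministic and probabilistic estimates. Appendix 4 analyzes an approximation that uses $\Xi$ finitely many times, and shows that the network follows it. Appendix 5 proves Theorem 1.

## SI Appendix 1

**Existence and uniqueness.** For functions with $|w(x)|\le w(0)$,

$$|\mathcal N[w_1]-\mathcal N[w_2]|(x)\le C\big(|w_1-w_2|(x)+|w_1-w_2|(0)\big). \tag{A.1}$$

Uniqueness follows by Gronwall's inequality.

Let $R(u)=F(u)/u$, which increases from $1$ to $F(1)$ on $[0,1]$. Write $w=H_\tau(x)E(\tau,y)$ with $y=x/\sqrt\tau$. Then Eq. 4 becomes

$$E(\tau,y)=1+\int_0^\tau\omega(\tau-s)\,\mathbb E\,\mathcal V[E(s,\cdot)]\Big(y\sqrt{s/\tau}+\gamma\sqrt{2-2s/\tau}\Big)ds, \tag{A.2}$$

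where $\mathcal V[E](y)=E(y)\,R\big(e^{-y^2/4}E(y)/E(0)\big)$.

Consider positive even functions that are nonincreasing in $|y|$. Both $\mathcal V$ and Gaussian convolution preserve this class, and $\mathcal V$ is Lipschitz on it in the supremum norm. Picard iteration gives a continuous solution in the class. Since $f=1/E(\tau,0)$ and $1\le R\le F(1)$, Eq. 5 follows.

**An equation for the slope.** Now take $\omega\equiv1$. Then $w_\tau=w_{xx}+\mathcal N[w]$, and parabolic regularity makes $w$ smooth for $\tau>0$.

Differentiating the Gaussian in Eq. A.2 gives $|E_y|\le C\tau$ on bounded time intervals. Placing one derivative on the Gaussian and one on $\mathcal V$ then gives $|E_{yy}|\le C\tau$.

Set $\psi=-\log u=y^2/4+\log(E(\tau,0)/E(\tau,y))$. It is smooth and even, with $\psi_x\ge x/2\tau$ for $x\ge0$. A smooth even function is a smooth function of $x^2$. Hence $Y=\psi_x^2$ is a smooth function of $(\tau,\psi)$ up to $\psi=0$, where it vanishes. The bounds on $E$ give

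$$Y/\psi=\tau^{-1}(1+O(\tau))\ \text{ as }\tau\to0,\qquad Y/\psi\to\tau^{-1}\ \text{ as }\psi\to\infty. \tag{A.3}$$

The first is uniform in $\psi$, and the second is locally uniform in $\tau$.

Regard $R=\sum F_ne^{-(n-1)\psi}$ as a function of $\psi$, and let primes denote $\partial_\psi$. We have

$$\psi_\tau=\psi_{xx}-\psi_x^2-R+\lambda_0,\qquad \lambda_0:=\partial_\tau\log w(\tau,0)=F(1)-\tfrac12Y'(0).$$

Differentiating in $x$ and changing variables gives $Y_\tau=\mathcal M[Y]:=\mathcal Q[Y]+\mathcal L[Y]$, where

$$\mathcal Q[Y]=YY''-\tfrac12Y'^2-YY'+\tfrac12Y'(0)Y',\qquad \mathcal L[Y]=-2R'Y+(R-F(1))Y'.$$

**Comparison.** Let $0\le Y_1\le Y_2$ be smooth and vanish at $0$, with one of them nondecreasing. If $(Y_2-Y_1)/\psi$ vanishes at $\psi_0\ge0$, then

$$(\mathcal M[Y_2]-\mathcal M[Y_1])/\psi\ge0\quad\text{at }\psi_0. \tag{A.4}$$

Indeed, for $\psi_0>0$ the values and slopes agree. The numerator is then $Y_1(Y_2''-Y_1'')+\frac12(Y_2'(0)-Y_1'(0))Y_1'\ge0$. For $\psi_0=0$, use $\mathcal M[Y](0)=0$ and $\mathcal M[Y]'(0)=(\frac12Y'Y''-Y'^2-R'Y')(0)$.

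Define the bounded, increasing, concave function

$$\Theta(\psi)=\sum_n\frac{2F_n}{n+1}\big(1-e^{-(n-1)\psi}\big).$$

It satisfies $\Theta'=2(R-\kappa+\Theta)$ and $\Theta'(0)>0$. Substitution gives, for constants $s$ and $c$,

$$\mathcal M[\Theta+s\psi]=s(\psi\Theta'-2\Theta)-s^2\psi,\qquad \mathcal M[c\Theta]=c(1-c)\mathcal L[\Theta].$$

We also have $\psi\Theta'\le\Theta$ and $\mathcal L[\Theta]\ge-C\min(\psi,1)\ge-C_0\Theta$. For small $\eta>0$, put

$$Y^+=\Theta+\frac{\psi}{\tau-\eta}\quad(\tau>\eta),\qquad Y^-=\big(1-\eta e^{(C_0+1)\tau}\big)\Theta,$$

using $Y^-$ only while its prefactor is positive. Both $(Y^+_\tau-\mathcal M[Y^+])/\psi$ and $(\mathcal M[Y^-]-Y^-_\tau)/\psi$ are strictly positive, including at $\psi=0$.

By Eq. A.3, $(Y^+-Y)/\psi$ and $(Y-Y^-)/\psi$ are positive initially and for large $\psi$. At a first zero of either one, its time derivative would be nonpositive, which contradicts Eq. A.4. Letting $\eta\to0$ gives

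$$\Theta\le Y\le\Theta+\psi/\tau .$$

The slopes at $\psi=0$ give $\kappa-1/2\tau\le\lambda_0\le\kappa$. Since $-f'/f=\lambda_0+1/2\tau$, this proves Eq. 6.

Integrating $dx=d\psi/\sqrt Y$ shows that $u\to u_*=e^{-\Psi}$, where $|x|=\int_0^\Psi\Theta^{-1/2}d\psi$. The convergence is uniform because the profiles are monotone in $|x|$. Finally, $(du_*/dx)^2=\kappa u_*^2-2\int_0^{u_*}F$, which gives Eq. 7. ∎

## SI Appendix 2

From now on we assume the hypotheses of Theorem 1, so $\alpha\asymp1/T$ and $\ell\asymp\sqrt T$. Constants do not depend on $N$. Write $\langle t\rangle=1+t$ and $T_1=T+\sqrt T$, and let $\|\cdot\|_t$ be the $L^2[0,t]$ norm.

**Propagation along a sequence.** Let $L=A-1$, and let $L_\infty$ be the corresponding convolution on $\mathbb Z$. Its symbol satisfies

$$\lambda(\theta)=\sum_k a_ke^{-ik\theta}-1=-iv\theta-\tfrac12\beta\theta^2+O(\theta^3),\qquad \Re\lambda\le-c\theta^2.$$

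Put $\pi_s=e^{sL_\infty}e_0$ and

$$\chi(s)=M^{-1}\operatorname{tr}(Ae^{sL}),\qquad\Gamma(s,s')=M^{-1}\operatorname{tr}(e^{sL^\top}e^{s'L}).$$

**Lemma 1.** *For $0\le s\le T_1$:*

(i) *$\|e^{sL}\|\le1$ and $\|Le^{sL}\|\le C\langle s\rangle^{-1/2}$.*

(ii) *For some $c_0>0$, $|e^{sL}e_0-c_0\pi_s|\le C\langle s\rangle^{-3/4}$, where $\pi_s$ is restricted or wrapped to the first block. Also $|e^{sL}e_0|\asymp\langle s\rangle^{-1/4}$ and $|(1-1_I)e^{sL}e_0|=o(T^{-1/4})$.*

(iii) *$\int_0^{T_1}|\chi|\le C$, and $|\chi(s)|\le C\langle s\rangle^{-2}$ for $s\le T-T^{7/8}$.*

(iv) *$\int_0^{T_1}|\Gamma(s,s')|\,ds'\le C$. For fixed $\eta>0$, uniformly in $s\ge\eta T$, with $\tau=\alpha s/v$,*
$$\int_{\eta T}^{T_1}\big|\Gamma(s,s')-\omega(\tau)\,\ell^{-1}H_\tau\big(v(s-s')/\ell\big)\big|\,ds'\to0.$$

*Proof.* Since $|\lambda|^2\le-C\Re\lambda$, we have $|Lz|^2\le-C\langle z,Lz\rangle$ for both kinds of block. Thus $e^{sL}$ contracts and $\int_0^\infty|Le^{sL}z|^2ds\le C|z|^2$. The integrand is nonincreasing, which proves (i).

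Fourier inversion shows that $\pi_s$ is uniformly within $o(s^{-1/2})$ of the normal density with mean $vs$ and variance $\beta s$. Four integrations by parts give

$$|\pi_s(m)|\le C\langle s\rangle^{-1/2}\big(1+|m-vs|\langle s\rangle^{-1/2}\big)^{-4}. \tag{A.5}$$

The same bound holds for $a*\pi_s$. As $P\ge vT$, it implies

$$\sum_m|\pi_s(m)|\le C,\qquad \sup_m\sum_l\int_0^{T_1}|\pi_s(m+lP)|\,ds\le C.$$

For small real $\zeta$, conjugating $L_\infty$ by the weight $e^{-\zeta m}$ gives a symbol with real part at most $-\zeta v+C\zeta^2$. The compression $L_{\mathcal I}$ to any interval therefore satisfies

$$|e^{sL_{\mathcal I}}(m,j)|\le e^{\zeta(m-j-vs)+C\zeta^2s}. \tag{A.6}$$

This proves the last claim of (ii).

*Periodic case.* Here $c_0=1$, and

$$\chi(s)=\sum_l(a*\pi_s)(lP),\qquad \Gamma(s,s')=\sum_{m,l}\pi_s(m)\pi_{s'}(m+lP).$$

All claims follow from Eq. A.5 and the normal approximation. In the second claim of (iii), the terms $l\ne0$ total $O(T^{3/2}T^{-7/2})$. In the limit in (iv) they are negligible, because $P-v|s-s'|\ge c\eta T$.

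*Open case.* Now $vT_1\le(1-c)P$, and Eq. A.6 gives $|\chi(s)|\le Ce^{-cs}$. Let $\mathcal I=\{0,\dots,P-1\}$. Extending by zero, Duhamel's formula reads

$$e^{sL_{\mathcal I}}e_j=e^{sL_\infty}e_j-\int_0^se^{(s-s')L_\infty}k_j(s')\,ds',\qquad k_j(s)=1_{\mathcal I^c}L_\infty e^{sL_{\mathcal I}}e_j. \tag{A.7}$$

Fix a small $\zeta>0$. By Eq. A.6, the entry of $k_j(s)$ at $m<0$ is $O(e^{\zeta j-c(s+|m|)})$. Its part on $m\ge P$ has norm $O(e^{\zeta j-cP})$. Hence

$$|e^{sL_{\mathcal I}}e_j|\le Ce^{\zeta j}\langle s\rangle^{-1/4}. \tag{A.8}$$

For $j=0$, we may replace $\mathcal I$ by the half-line at cost $O(e^{-cP})$. Unit shifts of $\pi_s$ in time or space change it by $O(\langle s\rangle^{-3/4})$ in norm. Eq. A.7 thus gives the approximation in (ii), where $c_0$ is the limiting total mass of the half-line solution.

To see that $c_0>0$, use Wiener–Hopf factorization [18]. For $z>0$,

$$\log(z-\lambda)=\log z+\int_0^\infty s^{-1}e^{-zs}(1-e^{s\lambda})\,ds.$$

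Separating negative from nonnegative Fourier indices gives $z-\lambda=b_-b_+$. The function $1/b_+$ has only nonnegative indices, and $(z-\lambda)/b_+=b_-$ is $1$ plus terms of negative index. So $1/b_+$ is the Fourier–Laplace transform of the half-line solution. At $\theta=0$ it equals $b_-(0)/z$. Letting $z\to0$ gives

$$c_0=\exp\Big(-\int_0^\infty s^{-1}\sum_{m<0}\pi_s(m)\,ds\Big)>0.$$

Finally, Eq. A.7 bounds the trace norm of $e^{sL_{\mathcal I}}-1_{\mathcal I}e^{sL_\infty}1_{\mathcal I}$ by

$$\sum_{i\notin\mathcal I,\,j\in\mathcal I}|a_{i-j}|\int_0^s|1_{\mathcal I}e^{(s-s')L_\infty}e_i|\,|e^{s'L_{\mathcal I}^\top}e_j|\,ds'.$$

For $i<0$, the integrand is at most $C\langle s-s'\rangle^{-1/4}e^{\zeta j-cs'}$. For $i\ge P$, it is at most $Ce^{-c(s-s')}e^{\zeta(P-j)}\langle s'\rangle^{-1/4}$, by Eq. A.6 and the reflection of Eq. A.8. The trace norm is therefore $O(\langle s\rangle^{-1/4})$, and

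$$\Gamma(s,s')=\sum_m(1-|m|/P)_+\,\pi_s(m)\pi_{s'}(m)+O\big(P^{-1}\langle\min(s,s')\rangle^{-1/4}\big).$$

Since $vs/P=\tau/\Lambda+o(1)$, this gives (iv). ∎

## SI Appendix 3

**Gaussian representation.** Set

$$K=\lfloor\alpha^{-3}\log^3N\rfloor,\qquad \delta=\alpha/\log N+\alpha^{3/2}.$$

Eq. 3 gives $K\le\sqrt N$, $\delta\ge N^{-1/6}$ and $\sqrt{K/M}\le\delta=o(\alpha)$.

A *procedure* alternately multiplies vectors by $\Xi$ and by $\Xi^\top$, at most $K$ times each. Each input is a measurable function of the earlier outputs.

**Lemma 2.** *For each procedure there are matrices $V\in\mathbb R^{M\times K}$ and $U\in\mathbb R^{N\times K}$, with orthonormal columns and ranges containing the inputs, such that*

$$\Xi V=X+U(Z^\top V-B),\qquad \Xi^\top U=Z+V(X^\top U-B^\top). \tag{A.9}$$

*Each of $X\in\mathbb R^{N\times K}$, $Z\in\mathbb R^{M\times K}$ and $B\in\mathbb R^{K\times K}$ is a standard Gaussian matrix.*

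*Proof.* Obtain the columns $V_j,U_j$ by Gram–Schmidt, choosing a new direction measurably whenever the procedure supplies none. Take $B$ independent of $\Xi$, and set

$$X_j=\Big(1-\sum_{i<j}U_iU_i^\top\Big)\Xi V_j+\sum_{i<j}B_{ij}U_i,\qquad Z_i=\Big(1-\sum_{j\le i}V_jV_j^\top\Big)\Xi^\top U_i+\sum_{j\le i}B_{ij}V_j .$$

Given the products revealed so far, the compression of $\Xi$ to the unexplored directions is standard Gaussian. Each entry of $B$ is used once. Hence $X_1,Z_1,X_2,\dots$ are independent standard Gaussian vectors.

For $i<j$ we have $U_i^\top\Xi V_j=Z_i^\top V_j$ and $U_i^\top X_j=B_{ij}$. For $i\ge j$ we have $U_i^\top\Xi V_j=U_i^\top X_j$ and $Z_i^\top V_j=B_{ij}$. These identities give Eq. A.9. ∎

Write $\hat Z=Z/\sqrt M$ and $|x|_N=|x|/\sqrt N$. Below, $\boldsymbol\gamma$ is a standard Gaussian vector in $\mathbb R^K$.

**Lemma 3.** *With probability at least $1-e^{-cK}$:*

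(a) *$\|X\|\le C\sqrt N$, $\|X\|_{2\to4}\le CN^{1/4}$, $\|\hat Z\|\le C$ and $\|B\|\le C\sqrt K$.*

(b) *For all unit vectors $\mathbf c_1,\mathbf c_2$ and all 1-Lipschitz functions $\psi_1,\psi_2$ vanishing at $0$,*
$$N^{-1}\langle\psi_1(X\mathbf c_1),\psi_2(X\mathbf c_2)\rangle=\mathbb E\,\psi_1(\boldsymbol\gamma\cdot\mathbf c_1)\psi_2(\boldsymbol\gamma\cdot\mathbf c_2)+O(\delta).$$

(c) *For all $\mathbf c$ in a fixed ball, $\|N^{-1}X^\top\operatorname{diag}(\phi'(X\mathbf c))X-\mathbb E\,\boldsymbol\gamma\boldsymbol\gamma^\top\phi'(\boldsymbol\gamma\cdot\mathbf c)\|\le C\delta$.*

(d) *For all $s,s'\le T_1$ and $O\in\{Ae^{sL},\,e^{sL^\top}e^{s'L},\,e^{s'L}e^{sL^\top}\}$,*
$$\|\hat Z^\top O\hat Z-M^{-1}\operatorname{tr}O\|+|\hat Z^\top Ae^{sL}e_0|+\|1_Ie^{sL}\hat Z\|\le C\delta .$$

*Proof.* We use standard inequalities from [19]. Part (a) follows from Chevet's inequality and Gaussian concentration.

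For fixed arguments, (b) and the bilinear forms in (c) concern averages of independent subexponential variables. By Bernstein's inequality, a deviation of $\delta$ has probability at most $2e^{-cN\delta^2}$. By (a), it suffices to use $\delta$-nets of the vectors, and uniform $\delta$-nets of the functions on $[-CN^{1/4},CN^{1/4}]$. The logarithm of their size is $O(K\log N+N^{1/4}/\delta)=o(N\delta^2)$.

In (d), fix $s,s'$. Since $\|O\|\le C$, the Hanson–Wright inequality and a net of the sphere bound the first term by $C\sqrt{K/M}$, except with probability $e^{-K}$. The other two terms obey the same bound because $1_I$ has rank at most $K$. A grid of mesh $1/N$ in $s,s'$ completes the proof. ∎

These bounds are uniform, so they apply to arguments that depend on $\Xi$. For $h$ in the range of $V$, Eq. A.9 gives

$$\Xi h=XV^\top h+\sqrt{N\alpha}\,U\hat Z^\top h+O(\delta|h|)\quad\text{in }|\cdot|_N. \tag{A.10}$$

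Gaussian singular value bounds and a union bound also give, with probability at least $1-e^{-cM}$,

$$\|\Xi^\top\Xi/N-1\|\le C\sqrt\alpha,\qquad \|\Xi_{\mathcal J}\|^2\le C(M+|\mathcal J|\log N) \tag{A.11}$$

for every set $\mathcal J$ of rows.

## SI Appendix 4

**Guided dynamics.** Define the crosstalk field $\mathcal X(h)=N^{-1}\Xi^\top\phi(\Xi h)-G(|h|^2)h$. The overlaps obey

$$\dot q=\big(G(|Aq|^2)A-1\big)q+\mathcal X(Aq).$$

The map $h\mapsto G(|h|^2)h=\mathbb E[\xi\,\phi(\xi\cdot h)]$, with $\xi$ standard Gaussian, has bounded first and second derivatives. Under Eq. A.11, $\mathcal X$ is $C$-Lipschitz and $|q(0)-e_0|\le C\sqrt\alpha$. Since $\phi$ is bounded, there are constants with $|q|\le C_2/2$ and $G(|Aq|^2)\ge g_0>0$.

Let $\epsilon=\alpha^2/\log N$ and $\underline t=\epsilon\lfloor t/\epsilon\rfloor$. A *guide* $\hat g$ is a function on $[0,T]$ that is constant between grid times, with values in $\epsilon\mathbb Z\cap[g_0/2,2G(0)]$. For each guide, define

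$$\dot p=(\hat gA-1)p+\mathcal X(h),\qquad h(t)=Ap(\underline t),\qquad p(0)=q(0).$$

Let $J(t,s)$ be the propagator, between grid times, of the linearization

$$\dot z=(\hat gA-1)z+\mathcal X'(h)Az(\underline t). \tag{A.12}$$

For each guide, each pair of grid times $s<t$ and each index $\mu$, consider the procedure that computes in turn:

1. $q(0)$ and the whole trajectory $p$;
2. $z_0=(J^\top J)^{\lceil\log M\rceil}e_\mu$, where $J=J(t,s)$;
3. the solution of Eq. A.12 from $z(s)=z_0$.

Each step of $p$, $J$ or $J^\top$ takes one product with $\Xi$ and one with $\Xi^\top$. The total is $O((T/\epsilon)\log N)=o(K)$. There are $e^{o(K)}$ such procedures. Thus, with probability at least $1-1/N$, Eq. A.11 holds and Lemma 3 holds for all of them. *The rest of the argument is deterministic on this event.*

**Feedback estimates.** Let $g$ take values in a fixed compact subset of $(0,\infty)$. Set

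$$\sigma(t)=\int_0^tg,\quad \Pi(t)=e^{\sigma(t)-t},\quad \Phi(t,s)=e^{(\sigma(t)-\sigma(s))L},\quad \chi(t,s)=\chi(\sigma(t)-\sigma(s)).$$

**Lemma 4.** *Suppose $t\le T$ and $\sigma(t)\le T_1$.*

(i) *For any $\mathbb R^K$-valued $d$, the function $\mathsf n(t)=\sqrt\alpha\int_0^t\Phi(t,s)\hat Zd(s)\,ds$ satisfies $|\mathsf n(t)|+\|\hat Z^\top A\mathsf n\|_t\le C\sqrt\alpha\|d\|_t$ and*
$$\sqrt\alpha\,\hat Z^\top A\mathsf n(t)=\alpha\int_0^t\chi(t,s)d(s)\,ds+O(\delta\sqrt\alpha\,\|d\|_t). \tag{A.13}$$

(ii) *If $\dot\varrho=gL\varrho+e$ and $|e|\le\mathfrak m+C\sqrt\alpha\,|\hat Z^\top A\varrho|$, then*
$$|\varrho(t)|+\|\hat Z^\top A\varrho\|_t\le C\Big(|\varrho(0)|+\int_0^t\mathfrak m\Big).$$

*Proof.* By Lemma 3(d), $|\mathsf n|^2/\alpha$ is at most a quadratic form in $|d|$ with kernel $|\Gamma|+C\delta$. This kernel is bounded on $L^2$, by Lemma 1(iv), the bound $\delta T\le1$ and Schur's test. Eq. A.13 follows from Lemma 3(d). Together with Lemma 1(iii), it bounds $\|\hat Z^\top A\mathsf n\|_t$.

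The same Schur estimate bounds the map $d\mapsto\int_s^t\Phi(t',s)^\top\hat Zd(t')\,dt'$. By duality, and because $A$ commutes with $\Phi$,

$$\int_s^t|\hat Z^\top A\Phi(t',s)z|^2\,dt'\le C|z|^2\quad\text{for every }z.$$

Put $\mathcal E(t)=|\varrho(0)|+\int_0^t|e|$. Duhamel's formula and Minkowski's inequality give $|\varrho(t)|+\|\hat Z^\top A\varrho\|_t\le C\mathcal E(t)$. Therefore

$$\mathcal E(t)\le\mathcal E(s)+\int_s^t\mathfrak m+C\sqrt{\alpha(t-s)}\,\mathcal E(t).$$

The last term can be absorbed when $t-s\le c/\alpha$. Boundedly many such intervals cover $[0,T]$. ∎

**Pulse, crosstalk and remainder.** Fix one of the procedures and put $y=\phi(\Xi h)$. Choose $g(t)$ within $C_1\alpha$ of $\hat g(t)$ to minimize the norm of

$$(\hat g-g)Ap+\mathcal X(h)-N^{-1}ZU^\top y,$$

and call this vector $\Pi e$. The constant $C_1$ is fixed below. With $\tilde p=p/\Pi$ and $d=U^\top y/(\sqrt N\,\Pi)$,

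$$\dot{\tilde p}=gL\tilde p+\sqrt\alpha\,\hat Zd+e,\qquad |d|\le C|\tilde p|.$$

Thus $\tilde p=\mathsf s+\mathsf n+\varrho$. Here $\mathsf s=\Phi(t,0)e_0$ is the pulse, and $\mathsf n,\varrho$ are as in Lemma 4, with $\varrho(0)=q(0)-e_0$.

Note that $\Pi\asymp\hat\Pi:=\exp\int_0^t(\hat g-1)$. Also $|p(t)-p(\underline t)|\le C\epsilon|p(t)|$, and $\epsilon\le\delta$. Let $T'$ be the first time at which $|p|=C_2$, or $T$ if there is none.

**Proposition 1.** *On $[0,T']$ we have $\sigma<T_1$, and:*

(a) *$|\tilde p|\asymp\langle t\rangle^{-1/4}$ and $\Pi\le C\langle t\rangle^{1/4}$;*

(b) *$|L\tilde p|+|\dot{\tilde p}|\le C\langle t\rangle^{-5/12}$;*

(c) *$|\varrho|+|1_I\mathsf n|=o(T^{-1/4})$;*

(d) *$\|\hat Z^\top Ap\|_{T'}\le C$.*

*Proof.* We work while $\sigma\le T_1$, and remove this restriction at the end.

*Step 1: feedback acts as a change of gain.* Put $\tilde x=\Xi h/\Pi$, $\mathbf c=V^\top h/\Pi$ and $\phi_t(x)=\phi(\Pi(t)x)/\Pi(t)$. Every $\phi_t$ is $\phi'(0)$-Lipschitz, and $\sqrt N\,Ud(s)=\phi_s(\tilde x(s))$. By Eq. A.10,

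$$|\tilde x(s)-X\mathbf c(t)|_N\le C|\tilde p(s)-\tilde p(t)|+C\sqrt\alpha\,|\tilde p(t)|.$$

Insert $\tilde p=\mathsf s+\mathsf n+\varrho$ into Eq. A.10. Use Lemma 3(d) for $\mathsf s$, and Eq. A.13 with the last display for $\mathsf n$. This gives

$$|\tilde x(t)-\Omega_t(X\mathbf c(t))|_N\le C\,\mathrm{err}(t),\qquad \Omega_t(x)=x+\alpha\int_0^t\chi(t,s)\phi_s(x)\,ds,$$

where

$$\mathrm{err}=\alpha m+\delta\big(|\tilde p|+\sqrt\alpha\|\tilde p\|_t+\sqrt\alpha\big)+\sqrt\alpha\,|\hat Z^\top A\varrho|,\qquad m(t)=\int_0^t|\chi(t,s)|\,|\tilde p(s)-\tilde p(t)|\,ds.$$

The scalar function $\phi_t\circ\Omega_t$ is $C$-Lipschitz and vanishes at $0$. Lemma 3(b) gives

$$N^{-1}X^\top y/\Pi=g_1\mathbf c+O(\mathrm{err}),\qquad g_1=|\mathbf c|^{-1}\,\mathbb E\big[\gamma\,\phi_t(\Omega_t(|\mathbf c|\gamma))\big],$$

with $g_1=G(0)$ if $\mathbf c=0$.

If $\Omega_t$ were the identity, Gaussian integration by parts would give $g_1=G(|h|^2)$. Since $|\Omega_t(x)-x|\le C\alpha|x|$, we have $|g_1-G(|h|^2)|\le C_1\alpha$. This estimate uses only $g\ge g_0/4$, so it fixes $C_1$ without circularity.

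By Eq. A.9,

$$\mathcal X(h)-N^{-1}ZU^\top y=N^{-1}V(X^\top y-B^\top U^\top y)-G(|h|^2)h.$$

The value $\hat g+g_1-G(|h|^2)$ is admissible in the minimization that defines $g$. Hence

$$|e|\le C\,\mathrm{err}. \tag{A.14}$$

*Step 2: upper bound.* Lemma 1(iii) gives $\int_0^tm\le C\int_0^t|\tilde p|$. By Lemma 4,

$$|\tilde p(t)|\le C\langle t\rangle^{-1/4}+C\sqrt\alpha\,\|\tilde p\|_t.$$

Squaring and applying Gronwall's inequality gives $\|\tilde p\|_t^2\le C\sqrt t$. So $|\tilde p|$, $|\mathsf n|$ and $|\varrho|$ are all $O(\langle t\rangle^{-1/4})$.

*Step 3: slow variation.* Eq. A.14 now gives $|\sqrt\alpha\hat Zd+e|\le C\sqrt\alpha\langle t\rangle^{-1/4}$. For $t\ge8$, apply Duhamel's formula from time $t-t^{1/3}$. Lemma 1(i) gives

$$|L\tilde p(t)|\le C\big(t^{-1/6}+t^{1/3}\sqrt\alpha\big)t^{-1/4}\le Ct^{-5/12}.$$

This proves (b).

*Step 4: the remainder.* In the double integral $\int m$, the range $s\le T^{9/10}$ contributes $O(T^{27/40})$. For $s>T^{9/10}$ we have $\sigma(t)-\sigma(s)\le T-T^{7/8}$. There Lemma 1(iii) and (b) bound the integrand by $C\langle t-s\rangle^{-1}s^{-5/12}$, so this range contributes $O(T^{7/12}\log T)$.

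Thus $\int m=o(T^{3/4})$. As $\delta=o(\alpha)$, Lemma 4(ii) gives $|\varrho|+\|\hat Z^\top A\varrho\|_t=o(T^{-1/4})$. Lemma 3(d) gives $|1_I\mathsf n|\le C\sqrt\alpha\,\delta\,T^{3/4}$. This proves (c).

Consequently $1_I\tilde p=\mathsf s+o(T^{-1/4})$, which gives the lower bound in (a). Then $\Pi=|p|/|\tilde p|\le C\langle t\rangle^{1/4}$. So $\sigma\le T+C\log T<T_1$, and the restriction is never reached.

The estimates on the three parts of $\tilde p$ give $\|\hat Z^\top A\tilde p\|_{T'}\le CT^{-1/4}$. Multiplying by $\Pi$ proves (d). ∎

**Proposition 2 (Linear stability).** *For grid times $s<t\le T'$, $\|J(t,s)\|\le C\hat\Pi(t)/\hat\Pi(s)$.*

*Proof.* For some $\mu$, the vector $e_\mu$ has overlap at least $M^{-1/2}$ with a top right singular vector of $J$. The moments $\langle e_\mu,(J^\top J)^je_\mu\rangle$ are log-convex in $j$ and at least $\|J\|^{2j}/M$. It follows that $|Jz_0|\ge c\|J\||z_0|$. So it suffices to bound the solution $z$ computed by this procedure.

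Put $k=Az(\underline t)$ and $y'=\operatorname{diag}(\phi'(\Xi h))\,\Xi k$. These lie in the ranges of $V$ and $U$, so Eq. A.9 applies to $\Xi^\top y'$. In its term $N^{-1}X^\top y'$, make two replacements:

- Replace $\Xi k$ by $XV^\top k$, at cost $C|\Xi k-XV^\top k|_N$.
- Then replace $\Xi h$ by $XV^\top h$. By Hölder's inequality and the $2\to4$ bound, this costs $C|\Xi h-XV^\top h|_N\,|k|$.

By Lemma 3(c), what remains cancels the derivative of $G(|h|^2)h$ up to $O(\delta|k|)$. With Eq. A.10, we find that $\tilde z=z/\Pi$ obeys $\dot{\tilde z}=gL\tilde z+\sqrt\alpha\hat Zd'+e'$, where

$$|d'|\le C|\tilde z|,\qquad |e'|\le C\sqrt\alpha\,|\hat Z^\top A\tilde z|+C\big(\alpha+\sqrt\alpha\,|\hat Z^\top Ap|\big)|\tilde z|.$$

The last coefficient has $L^2$ norm $O(\sqrt\alpha)$, by Proposition 1(d). Split $\tilde z$ into two parts as in Lemma 4, starting at time $s$. That lemma and the Cauchy–Schwarz inequality give, for $s\le t'\le t$,

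$$|\tilde z(t')|^2\le C|\tilde z(s)|^2+C\alpha\int_s^{t'}|\tilde z|^2.$$

Gronwall's inequality finishes the proof. ∎

**Proposition 3 (The network follows a guide).** *There is a guide with $|\hat g-G(|Aq|^2)|\le C\epsilon$. For this guide, $T'=T$ and $|q-p|\le C\alpha/\log N$ on $[0,T]$.*

*Proof.* The guide exists because $G(|Aq|^2)$ is Lipschitz in time. It depends on $\Xi$, which is allowed because our event covers all guides.

We first show that, for all $h$ and $k$,

$$|\mathcal X(h+k)-\mathcal X(h)-\mathcal X'(h)k|\le C\big(\alpha+|k|\sqrt{\log N}\big)|k|. \tag{A.15}$$

The deterministic part of $\mathcal X$ contributes $O(|k|^2)$. The random part contributes $N^{-1}\Xi^\top\mathcal D\,\Xi k$, where $\mathcal D$ is diagonal and $|\mathcal D_{ii}|\le C\min(1,|(\Xi k)_i|)$. The set $\mathcal J_b=\{i:|(\Xi k)_i|>b\}$ has at most $CN|k|^2/b^2$ elements. By Eq. A.11,

$$N^{-1}\|\Xi^\top\mathcal D\,\Xi\|\le\frac CN\int_0^1\|\Xi_{\mathcal J_b}\|^2\,db\le C\int_0^1\min\Big(1,\ \alpha+\frac{|k|^2\log N}{b^2}\Big)db.$$

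This proves Eq. A.15.

Let $z=q-p$. While $t\le T'$ and $|z|\le\alpha/\sqrt{\log N}$, it solves Eq. A.12 with an additional force $O(\alpha|z(\underline t)|+\epsilon|p|)$. Propositions 1 and 2 give, at grid times,

$$\frac{|z(t)|}{\hat\Pi(t)}\le C\sum_{s<t}\epsilon\Big(\alpha\frac{|z(s)|}{\hat\Pi(s)}+\epsilon\langle s\rangle^{-1/4}\Big).$$

Gronwall's inequality gives $|z|\le C\epsilon T\le C\alpha/\log N$. The same bound then holds between grid times. For large $N$, neither stopping condition can occur before $T$. ∎

## SI Appendix 5

We now prove Theorem 1. Fix the guide from Proposition 3, so that we may replace $q$ by $p$.

**The gain settles.** Propositions 1 and 3 give

$$\frac d{dt}\log|p|=G(|p|^2)-1+O(\langle t\rangle^{-1/6}).$$

We have $|p(0)|\to1$, and $G$ decreases strictly through $1$ at $\Delta$. Hence $|p|\asymp1$, and $|p(t)|^2\to\Delta$ as $t\to\infty$, uniformly in $N$. It follows that $\Pi\asymp\langle t\rangle^{1/4}$ and $\sigma(t)=t+O(\log(2+t))$.

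The mean-field solution is bounded and has the form $\bar q=e^{\bar\sigma-t}e^{\bar\sigma L}e_0$. The same reasoning applies to it, with $d=e=0$. By Lemma 1(i, ii),

$$\big|\bar q(t)-\sqrt\Delta\,\mathsf s(t)/|\mathsf s(t)|\big|\to0\quad\text{as }t\to\infty,\text{ uniformly in }N. \tag{A.16}$$

**The correlation equation.** Let $\tau=\alpha t/v$ be bounded away from zero, let $x$ be bounded, and suppose $t'=t+\ell x/v\le T$. Proposition 1(c) removes $\varrho$ and the cross terms between $\mathsf s$ and $\mathsf n$. Lemma 3(d) then gives

$$\langle\tilde p(t),\tilde p(t')\rangle=\langle\mathsf s(t),\mathsf s(t')\rangle+\alpha\int_0^t\!\!\int_0^{t'}\Gamma\big(\sigma(t)-\sigma(s),\sigma(t')-\sigma(s')\big)\langle d(s),d(s')\rangle\,ds'ds+o(T^{-1/2}).$$

Discard the times $s,s'$ within $\eta T$ of their endpoints. By Schur's test and the bound $|d|\le C\langle s\rangle^{-1/4}$, this costs $O(\eta^{1/4}T^{-1/2})$.

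On the remaining region, $\ell\langle d(s),d(s')\rangle$ is bounded for fixed $\eta$. Put $\tau'=\alpha s/v$ and $s'=s+\ell x'/v$. Since $\sigma(t)-t=o(\ell)$, Lemma 1(ii, iv) gives

$$\ell\langle\tilde p(t),\tilde p(t')\rangle=c_0^2H_\tau(x)+\iint\omega(\tau-\tau')H_{\tau-\tau'}(x-x')\,\ell\langle d(s),d(s')\rangle\,dx'd\tau'+O(\eta^{1/4})+o(1), \tag{A.17}$$

with the integral taken over that region. Applying this to the pairs $(t,t)$ and $(t',t')$, and letting $\eta\to0$, shows that

$$\ell|\tilde p(t')|^2=\ell|\tilde p(t)|^2+o(1). \tag{A.18}$$

For any $\tau>0$ with $t\le T$ and any real $x$, clip $t'$ to $[0,T]$. Let $u_N(\tau,x)$ be the cosine of the angle between $p(t)$ and $p(t')$, and define

$$w_N(\tau,x)=c_0^{-2}\,\ell\,|\tilde p(t)|^2\,u_N(\tau,x).$$

Then $|w_N(\tau,x)|\le w_N(\tau,0)\le C\tau^{-1/2}$. By Eq. A.18, the left side of Eq. A.17 equals $c_0^2w_N(\tau,x)+o(1)$.

For $s\ge\eta T$ we have $h(s)=p(s)+o(1)$ and $|p(s)|^2=\Delta+o(1)$. For bounded $x'$, Eq. A.10 and Lemma 3(b) therefore give

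$$N^{-1}\langle y(s),y(s')\rangle=\Delta\,F(u_N(\tau',x'))+o(1).$$

Dividing by $\Pi(s)\Pi(s')$ and using Eq. A.18,

$$\ell\langle d(s),d(s')\rangle=c_0^2\,\mathcal N[w_N(\tau',\cdot)](x')+o(1).$$

Large $|x'|$ are controlled by the Gaussian tail in Eq. A.17. Hence $w_N$ solves Eq. 4 up to a residual that is $O(\tau^{-1/2})$ everywhere. The residual tends to zero uniformly on the ranges of $\tau$ and $x$ considered above.

Compare $w_N$ with $w$ in the norm $\sup_xe^{-|x|}|\cdot|$. Convolution with $H_\tau$ is bounded in this norm for bounded $\tau$, and $\mathcal N$ is Lipschitz by Eq. A.1. By dominated convergence, the norm of the residual tends to zero in $L^1(d\tau)$. Gronwall's inequality then gives $w_N-w\to0$ uniformly on the same ranges.

**Conclusion.** We treat three ranges of time.

- For $t\ge\eta T$, we have $|\mathsf s|^2/|\tilde p|^2=f(\tau)+o(1)$. Proposition 1(c) and Eq. A.16 give $1_Iq=\sqrt{f(\tau)}\,\bar q+o(1)$ and $|q|=|\bar q|+o(1)$.
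- For $t_0\le t\le\eta T$, Lemma 4 gives $|\mathsf n|\le C\sqrt\eta\,|\mathsf s|$, and $f(\tau)=1-O(\eta)$. The same two statements hold, with errors that vanish as $N\to\infty$, $t_0\to\infty$ and $\eta\to0$.
- For $t\le t_0$, the trajectory $p$ solves Eq. 2 up to a force and an initial error of size $O(\sqrt\alpha)$. Gronwall's inequality gives $|p-\bar q|\to0$.

The two statements therefore hold uniformly on $[0,T]$. Since $|\bar q|\asymp1$ and $(1-1_I)\bar q=o(1)$, they imply $\mathcal F=f+o(1)$.

Finally, $Wr=\Xi Aq$. For $\tau$ bounded away from zero, Eq. A.11 and Proposition 1(b) give

$$N^{-1}\langle Wr(t),Wr(t')\rangle=\langle p(t),p(t')\rangle+o(1)=\Delta\,u(\tau,x)+o(1).\qquad∎$$
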